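\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\e{\mathbf{e}}
\def\sL{\mathsf{L}}
\def\sF{\mathsf{F}}
\newcommand{\mud}{\mu_{\operatorname{d}}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\diam}{diam}

\title{The Differential Equation behind Wasserstein GANs\\ Is Ill-Posed for Smooth Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Malik and Huang interpret the training of Wasserstein generative adversarial networks (WGANs) as an Euler scheme for a distribution-dependent ordinary differential equation (ODE), and leave open whether this ODE has a unique solution. We show that uniqueness fails even for smooth data. In every dimension $d\ge2$, there are $C^\infty$ compactly supported initial and data densities for which the ODE has a continuum of solutions, whose laws differ at arbitrarily small times. Each of these solutions has a density at all times, follows the direction of steepest descent, and converges to the data exponentially fast. The restriction on the dimension is sharp. The same example shows that idealized WGAN training is unstable, even with exact critics and a vanishing step size: arbitrarily small smooth perturbations of the initial law change the trajectory by a fixed amount. The proof builds an amplifier out of the dynamics and connects infinitely many copies of it in series.
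\end{abstract}

\section{Introduction}
Several adversarial training methods are now understood as discretized gradient flows. \citet{HZ23} identify the ordinary differential equation (ODE) behind the original generative adversarial network (GAN) of \citet{Goodfellow14}. \citet{HM24} do the same for the Wasserstein-2 loss, whose flow is explicit, unique, and recovered by its Euler scheme. For Wasserstein GANs \citep[WGANs;][]{Arjovsky17}, \citet{MH24} arrive at
\begin{equation}\label{ODE}
dY_t=-\nabla\varphi_t(Y_t)\,dt,\qquad Y_0\sim\mu_0,
\end{equation}
where $\varphi_t$ is an optimal critic, i.e., a Wasserstein-1 Kantorovich potential from the law of $Y_t$ to the data distribution $\mud$. They show that WGAN is a crude simulation of the forward Euler scheme for \eqref{ODE}, design a finer simulation called W1-FE, and prove that the scheme converges along a subsequence of step sizes. They leave open whether \eqref{ODE} has a unique solution, whether their limit is its law, and whether this law tends to $\mud$.

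Behind the first two questions lies a basic one: \emph{do the initial law and the data determine the course of idealized WGAN training?} If they do, then ``the gradient flow'' is a definite curve, which better algorithms can hope to track more closely.

There are good reasons to expect a positive answer for smooth densities. Optimal critics are not unique, but the ODE itself selects a single velocity field for each current law. The flow is a contraction on the real line, and in any dimension it is unique until the samples can first reach the data (Proposition~\ref{prop:basic}). The obvious source of branching is a tie between two transport directions, and the set of such ties carries no mass when the current law has a density. A counterexample is also difficult to verify, because the potential depends on the whole law and an arbitrarily small mass can alter it substantially.

Our first main result, Theorem~\ref{thm:main}, shows that the answer is nevertheless negative. For every $d\ge2$, there are $\mu_0$ and $\mud$ with densities in $C_c^\infty(\R^d)$ for which \eqref{ODE} has a continuum of solutions with different laws. Our second main result, Theorem~\ref{thm:euler}, concerns the Euler scheme of \citet{MH24} with exact critics. For the same data, its small-step limits depend discontinuously on the initial law, even in the $C^\infty$ topology. Thus the stability suggested by subsequential convergence does not hold. As part of the argument, we also verify that solutions exist and tend to $\mud$.

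The mechanism is as follows. Samples that already match the data need not stay at rest: they can slide along a thin part of its support and carry a steady current. This current forces the remaining samples to change destination one after another, in an order fixed by their positions. If a small group jumps this queue, then \emph{every} member of a much larger group is delayed by the same short time. We place the larger group so that this delay decides whether it joins the next queue at the front or at the back. One bit of information thus passes from a mass $m_{k+1}$ to a mass $m_k=2^km_{k+1}$, and the $k$th stage takes a time exponentially small in $k$. Infinitely many stages fit into a finite time, and there is no first stage to fix the bit. Since the masses decay faster than any power of the length scales, the densities are smooth.

The closest earlier results on the dynamics are those of \citet{MBN21}, who analyze the explicit steps as long as no sample overshoots its target, and \citet{MN23}, who study the implicit step that we use for existence. Neither addresses uniqueness for \eqref{ODE}. For a related class of losses, the energy-kernel discrepancies, \citet{RSW26} prove uniqueness in suitable $L^p$ classes. \citet{XL24} show that forward Euler can fail for a Wasserstein gradient flow through loss of regularity; in our example, the defect lies in the flow itself. \citet{Letrouit25} repeats a near-tie at infinitely many scales to obtain unstable optimal transport maps, and \citet{Gwozdz26} proves instability of the ray-monotone Wasserstein-1 plan. Both results are static. The general idea of producing non-uniqueness in a smooth problem by a transfer from infinitely small scales goes back at least to \citet{Plis61}, and was recently realized for the Navier--Stokes equations by \citet{CDP25}. To our knowledge, the amplifier used here is new.

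Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:PF} defines solutions and states the non-uniqueness theorem. Section~\ref{sec:disc} treats discretizations. Section~\ref{sec:example} constructs the example and derives both theorems from one estimate. Sections~\ref{sec:lim} and~\ref{sec:concl} discuss limitations and conclude. The remaining proofs are in the appendix.

\section{Mathematical Preliminaries}\label{sec:prelim}
Throughout, $\mu_0$ and $\mud$ are absolutely continuous probability measures supported in a closed ball $B\subset\R^d$. We identify such measures with their densities. We write $W_p$ for the Wasserstein-$p$ distance, also between finite measures of equal mass, and $\E[\,\cdot\,;A]$ for the expectation restricted to an event $A$. By Kantorovich--Rubinstein duality \citep[Chapter 5]{Villani09},
\begin{equation}\label{dual}
J(\mu):=W_1(\mu,\mud)=\max_{\varphi\ 1\text{-Lipschitz}}\int\varphi\,d(\mu-\mud).
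\end{equation}

\begin{definition}
A maximizer in \eqref{dual} is a \emph{potential} of $\mu$. A pair $Y\sim\mu$, $Z\sim\mud$ with $\E|Y-Z|=J(\mu)$ is an \emph{optimal coupling}.
\end{definition}

For any potential and any optimal coupling, $\varphi(Y)-\varphi(Z)=|Y-Z|$ a.s. Hence $\varphi$ has unit slope on the segment $[Y,Z]$. By Rademacher's theorem, $\varphi$ is a.s.\ differentiable at $Z$, and
\begin{equation}\label{ray}
\nabla\varphi(Z)=\frac{Y-Z}{|Y-Z|}\ \text{ on }\{Y\ne Z\};\qquad
\nabla\varphi(Y)=\nabla\varphi(Z)\ \text{ whenever }\nabla\varphi(Y)\text{ exists}.
\end{equation}

We use two results from \citet{AGS08}. The first is the \emph{superposition principle} (Theorem 8.2.1 there). If a weakly continuous curve of probability measures solves $\partial_t\mu_t+\operatorname{div}(v_t\mu_t)=0$ with $v$ bounded and Borel, then some process with laws $\mu_t$ has absolutely continuous paths solving $\dot Y_t=v_t(Y_t)$. The second is the variational inequality for the heat semigroup $P_r=e^{r\Delta}$ (Theorem 11.1.4 and Section 11.2.1 there). Let $\Ent(\mu)=\int\mu\log\mu$, with value $+\infty$ if $\mu$ has no density. For probability measures with finite second moments,
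\begin{equation}\label{EVI}
W_2^2(P_r\mu,\rho)-W_2^2(\mu,\rho)\le2r\big(\Ent(\rho)-\Ent(P_r\mu)\big),\qquad r>0.
\end{equation}

\section{Problem Formulation}\label{sec:PF}
As in \citet{HZ23} and \citet{HM24}, the probability space is part of a solution.

\begin{definition}\label{def:sol}
Let $Y$ be a process on $(\Omega,\mathcal F,\P)$ with 1-Lipschitz paths and laws $(\mu_t)_{t\ge0}$. Let $\varphi_t(x)$ be a Borel function such that $\varphi_t$ is a potential of $\mu_t$ for a.e.\ $t$.
\begin{itemize}
\item[(i)] $Y$ is a \emph{solution} to \eqref{ODE} if every $\mu_t$ has a density and, for a.e.\ $t$, $\dot Y_t=-\nabla\varphi_t(Y_t)$ a.s.
\item[(ii)] $Y$ is a \emph{relaxed solution} if, for a.e.\ $t$, there is an optimal coupling $(Y_t,Z_t)$ on an extension of the space with $\dot Y_t=-\E[\nabla\varphi_t(Z_t)\mid\mathcal F]$ a.s.
\end{itemize}
\end{definition}

By \eqref{ray}, solutions are exactly the relaxed solutions whose laws have densities. The relaxed notion is only a tool for the Euler scheme; non-uniqueness will be proved in the strict sense (i). We first record what all solutions have in common.

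\begin{proposition}\label{prop:basic}
Let $Y$ be a solution to \eqref{ODE}.
\begin{itemize}
\item[(a)] For a.e.\ $t$, $\nabla\varphi_t$ is the unique element of least norm in $L^2(\mu_t)$ among the gradients of potentials of $\mu_t$.
\item[(b)] $Y$ stays in $B$, and $J(\mu_t)\le e^{-t/\diam B}J(\mu_0)$.
\item[(c)] If $t$ is at most the distance between the supports of $\mu_0$ and $\mud$, then $Y_t=Y_0-t\nabla\psi(Y_0)$ for every potential $\psi$ of $\mu_0$.
\item[(d)] If $d=1$ and $\mu'_t$ are the laws of another solution with the same $\mud$, then $W_2(\mu_t,\mu'_t)\le W_2(\mu_0,\mu'_0)$.
\end{itemize}
\end{proposition}

See Appendix~\ref{app:basic} for the proof. Part (c) is the continuous-time counterpart of \citet[Theorem 1]{MBN21}. By part (a), the velocity field is a function of the current law, so the freedom in choosing a critic does not by itself create different solutions. We can now state our first main result.

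\begin{theorem}\label{thm:main}
Let $d\ge2$. There exist probability densities $\mu_0,\mud\in C_c^\infty(\R^d)$ and times $\tau_k\downarrow0$ such that, for every $k$, the set
\[
\big\{\text{law of }Y_{\tau_k}:\ Y\text{ is a solution to \eqref{ODE}}\big\}
\]
has the cardinality of the continuum.
\end{theorem}

The proof is in Section~\ref{sec:example}. By Proposition~\ref{prop:basic}(d), the condition $d\ge2$ is necessary.

\begin{remark}
Non-uniqueness occurs on a dense set of pairs of smooth compactly supported densities, for uniform convergence of all derivatives. Indeed, mix any given pair with a distant translate of ours, giving the latter a small weight. The given pair has a solution by Proposition~\ref{prop:schemes} below, and solutions for the two pairs stay in two distant balls. If their potentials are normalized to vanish at the centers, they form a 1-Lipschitz function on the union of the balls. Its largest 1-Lipschitz extension is a potential of the mixture. Hence mixtures of solutions are solutions.
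\end{remark}

\section{Discretizations of ODE \texorpdfstring{\eqref{ODE}}{(1.1)}}\label{sec:disc}
Fix $\epsilon>0$. The \emph{explicit scheme} is
\begin{equation}\label{explicit}
Y_{n+1}=Y_n-\epsilon\nabla\varphi_n(Z_n),
\end{equation}
where $\varphi_n$ is any potential of the law $\rho_n$ of $Y_n$, and $(Y_n,Z_n)$ is any optimal coupling. When the iterates have densities, as \citet{MH24} assume, \eqref{ray} shows that this is exactly their forward Euler scheme. Evaluating the gradient at $Z_n$ makes that assumption unnecessary. The \emph{implicit scheme} \citep{JKO98,MN23} is
\begin{equation}\label{implicit}
\rho_{n+1}=\operatorname*{arg\,min}_\mu\Big\{J(\mu)+\frac1{2\epsilon}W_2^2(\mu,\rho_n)\Big\}.
\end{equation}
In both cases, put $\mu_\epsilon(t)=\rho_{\lfloor t/\epsilon\rfloor}$.

\begin{proposition}\label{prop:schemes}
Suppose that $\mud$ has bounded variation. Let $\epsilon_j\to0$, and let $\mu_0^j\to\mu_0$ weakly, where the $\mu_0^j$ are supported in $B$ and $\sup_j\Ent(\mu_0^j)<\infty$.
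\begin{itemize}
\item[(a)] The implicit step is a well-defined, weakly continuous map of the set of finite-entropy probability measures on $B$ into itself.
\item[(b)] Run either scheme from $\mu_0^j$ with step $\epsilon_j$. Along a subsequence, $\mu_{\epsilon_j}(t)$ converges in $W_1$, for every $t$, to the laws of a relaxed solution starting from $\mu_0$. For the implicit scheme, this is a solution.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:schemes}. In particular, \eqref{ODE} has a solution for all smooth compactly supported densities. Our second main result shows that this compactness does not give stability.

\begin{theorem}\label{thm:euler}
For the densities $\mu_0,\mud$ of Theorem~\ref{thm:main}, there are $T,\delta>0$ with the following properties.
\begin{itemize}
\item[(a)] There are probability densities $\mu_0^{K,1}$ and $\mu_0^{K,-1}$, both tending to $\mu_0$ in $C_c^\infty$ as $K\to\infty$, such that the explicit schemes started from them satisfy
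\[
\liminf_{\epsilon\to0}W_1\big(\mu_\epsilon^{K,1}(T),\mu_\epsilon^{K,-1}(T)\big)\ge\delta
\]
for every $K$ and every choice of potentials and couplings.
\item[(b)] In the explicit scheme started from $\mu_0$ itself, the first $o(1/\epsilon)$ steps can be replaced by steps $x\mapsto x-\epsilon\nabla g(x)$, with $g$ smooth and 1-Lipschitz, in such a way that $\mu_\epsilon(T)$ has no limit as $\epsilon\to0$.
\end{itemize}
\end{theorem}

\section{The Example}\label{sec:example}
The example has one \emph{level} for each integer $k\ge k_0$, where $k_0$ is large. The scales are
\begin{equation}\label{scales}
\begin{gathered}
h_k=2^{-k},\qquad \ell_k=h_k^{24},\qquad b_k=h_k^{27},\qquad a_k=h_k^{68},\qquad\tau_k=h_k^{80},\\
m_{k+1}=h_km_k,\qquad I_k=2m_k/\tau_k.
\end{gathered}
\end{equation}
All masses will be proportional to $m_{k_0}$, which is chosen to make the total mass one. A \emph{bump} with a given center, radius, and mass is a translated and rescaled copy of a fixed nonnegative smooth function supported in the unit ball.

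\paragraph{Layers.}
Let $\e=\frac45\e_1-\frac35\e_2$ and $L(s)=\e_2+s\e$. Write each $x\in\R^d$ as $L(s(x))+x^\perp$ with $x^\perp\perp\e$. Near $\e_2$,
\begin{equation}\label{norm}
|x|=1-\tfrac35s(x)+O\big(s(x)^2+|x^\perp|\big).
\end{equation}
Put $s_k^-=\ell_{k+1}+b_k$ and $s_k^+=\ell_k$. Define
\[
U(s)=\frac{(s-s_k^-)^2(s_k^+-s)^2}{(s_k^+-s_k^-)^3}\quad\text{on }[s_k^-,s_k^+],\ k\ge k_0,
\]
and $U=0$ elsewhere. Let $\Phi(s)=\frac35s+U(s)$. This function is Lipschitz and is $C^1$ away from $0$. With the convention $\Phi'(0)=\frac35$, we have $\frac25\le\Phi'\le\frac45$. The $k$th \emph{layer} is the density
\[
\sigma_k(x)=\frac{I_k}{\Phi'(s(x))}\,\chi_k(s(x))\,\eta_k(x^\perp).
\]
Here $\eta_k$ is a centered bump on $\e^\perp$ of mass one and radius $a_k$. The cutoff $0\le\chi_k\le1$ is supported in $(s_k^-,s_k^+)$, equals one on $[s_k^-+a_k,s_k^+-a_k]$, and has $n$th derivative at most $C_na_k^{-n}$ in absolute value. The layers belong to both $\mu_0$ and $\mud$. They will slide with velocity close to $-\Phi'\e$, so that layer $k$ carries a current $I_k$.

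\paragraph{Free particles.}
The rest of $\mu_0$ lies near the origin. Set
\begin{gather*}
\vartheta_k=\frac{\ell_k+\ell_{k+1}}2,\qquad\kappa_k=\ell_k-\ell_{k+1},\qquad\Delta_k=\frac{m_{k+1}}{I_k}=\frac{h_k\tau_k}2,\qquad w_k=h_k^{5/2}\ell_k\tau_k,\\
t_{k,i}=2\tau_{k+1}+\frac{i\Delta_k}{100},\qquad c_k=-\sum_{j>k}\Big((\vartheta_{j-1}-\vartheta_j)\tau_j+\frac{\kappa_j\Delta_j}2\Big).
\end{gather*}
Let $(\xi,z)$ stand for the point $\frac45\xi\e_1+z\e_2$. Level $k$ has three groups of bumps, all of radius $a_k^2$:
\begin{itemize}
\item the \emph{reserve} $R_k$, of mass $I_ka_k$, centered at $(\ell_ka_k/4,\,a_k)$;
\item the \emph{timer} $T_k$, of mass $3I_k\tau_{k+1}$, centered at $(10\ell_k\tau_k,\,\tau_k)$;
\item the \emph{gate} $G_k$, of total mass $m_k$. It consists of bumps $G_{k,i}$, $1\le i\le100/h_k$, each of mass $m_{k+1}/100$, with centers
\begin{equation}\label{centers}
z_{k,i}=\tau_k-\frac{\kappa_kt_{k,i}}{\vartheta_{k-1}-\vartheta_k},\qquad \xi_{k,i}=c_k+\vartheta_kz_{k,i}-iw_k.
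\end{equation}
\end{itemize}
Let $r_k$ be the total mass of these three groups.

\paragraph{Basins.}
The rest of $\mud$ consists of bumps $\beta_k^\pm$ of radius $a_k$, centered at $L(s_k^\pm\mp a_k)$. The mass of $\beta_k^+$ is $I_k\tau_{k+1}$, and that of $\beta_k^-$ is $r_k-I_k\tau_{k+1}\ge I_ka_k$. Altogether,
\begin{equation}\label{data}
\mu_0=\sum_{k\ge k_0}(\sigma_k+R_k+T_k+G_k),\qquad \mud=\sum_{k\ge k_0}(\sigma_k+\beta_k^-+\beta_k^+).
\end{equation}
For $K\ge k_0$ and $|\lambda|\le1$, define $\mu_0^{K,\lambda}$ by shifting the $\xi$-coordinate of $G_K$ by $\lambda\kappa_K\Delta_K$.

The $n$th derivatives of the level-$k$ terms are bounded by $C_nm_k2^{C_nk}$, while $m_k$ is a constant multiple of $2^{-k(k-1)/2}$. Hence $\mu_0,\mud\in C_c^\infty$, and $\mu_0^{K,\lambda}\to\mu_0$ in $C_c^\infty$ uniformly in $\lambda$. Since $|c_k|\le\ell_k\tau_{k+1}$, every point of $G_k$, shifted or not, satisfies
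\begin{equation}\label{box}
\big|\xi-\tfrac12\ell_k\tau_k\big|\le0.01\,\ell_k\tau_k,\qquad|z-\tau_k|\le0.01\,\tau_k.
\end{equation}
The pieces of $\mu_0^{K,\lambda}$ have disjoint supports.

The intended motion is the following. The gate $G_k$ first flies toward $L(\ell_{k+1})$. As layer $k$ slides, its end at $L(\ell_k)$ empties, and free particles must switch to that destination at rate $I_k$. The timer supplies them until time $2\tau_{k+1}$. Then $G_{k,i}$ switches near time $t_{k,i}$, unless $G_{k+1}$ goes first, in which case it switches near $t_{k,i}+\Delta_k$. The reserves fill the large basins $\beta_k^-$, which fix the potential at the layers. The outcome is summarized in the next proposition, proved in Appendix~\ref{app:cascade}.

\begin{proposition}\label{prop:cascade}
If $k_0$ is large enough, there are Lipschitz functions $\Theta_k$ with the following property. For $k_0\le k\le K$ and $\lambda=\pm1$, every relaxed solution starting from $\mu_0^{K,\lambda}$ satisfies
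\[
(-1)^{K-k}\lambda\,\E\,\Theta_k(Y_{\tau_k})\ge0.9\,m_k.
\]
\end{proposition}

Combine this with Proposition~\ref{prop:schemes}(b). For fixed $k\le K$ and all sufficiently small $\epsilon$, either scheme started from $\mu_0^{K,\lambda}$ satisfies
\begin{equation}\label{sign}
(-1)^{K-k}\lambda\int\Theta_k\,d\mu_\epsilon^{K,\lambda}(\tau_k)>\frac{m_k}2,\qquad\lambda=\pm1.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $k\ge k_0$ and $v\in[-m_k/2,m_k/2]$. For each $K\ge k$, choose $\epsilon_K\le1/K$ such that \eqref{sign} holds for the implicit scheme. By Proposition~\ref{prop:schemes}(a), the integral in \eqref{sign} is continuous in $\lambda\in[-1,1]$. It therefore equals $v$ for some $\lambda_K$. The densities $\mu_0^{K,\lambda_K}$ are uniformly bounded and tend to $\mu_0$. By Proposition~\ref{prop:schemes}(b), there is a solution $Y$ starting from $\mu_0$ with $\E\,\Theta_k(Y_{\tau_k})=v$. Different values of $v$ give different laws.
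\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:euler}]
Take $k=k_0$ and $T=\tau_{k_0}$. Part (a) follows from \eqref{sign}, with $\delta=m_{k_0}/\operatorname{Lip}(\Theta_{k_0})$.

For (b), choose a strictly decreasing sequence $\epsilon_K\to0$ such that \eqref{sign} holds for the explicit scheme. Consider the box centered at $\frac25\ell_K\tau_K\e_1+\tau_K\e_2$, with half-width $\ell_K\tau_K/10$ in the first coordinate and $\tau_K/10$ in the others. It contains $G_K$ and its shifts, and the doubled box meets no other piece of $\mu_0$. Let $\chi$ be a standard cutoff between the two boxes, and let $g(x)=-\alpha(x_1-\frac25\ell_K\tau_K)\chi(x)$. Then $g$ is 1-Lipschitz for $\alpha>0$ below a constant independent of $K$. One step with $g$ translates $G_K$ by $\epsilon_K\alpha\e_1$ and fixes all other mass. With a suitable $\alpha$, we thus reach $\mu_0^{K,1}$ in $N_K$ steps, where $N_K\epsilon_K=O(\kappa_K\Delta_K+\epsilon_K)\to0$. Continue with the explicit scheme. The delay changes the law at time $T$ by at most $N_K\epsilon_K$ in $W_1$. By \eqref{sign}, the integrals $\int\Theta_{k_0}\,d\mu_{\epsilon_K}(T)$ eventually alternate in sign and stay away from zero.
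\end{proof}

\section{Limitations}\label{sec:lim}
The example is highly structured, and the constant $\delta$ is extremely small. It rules out a general well-posedness theory for smooth densities, but it does not show that branching is typical in practice. The density $\mud$ also vanishes to infinite order where the levels accumulate. Uniqueness remains open for nondegenerate targets, such as the uniform law on a ball.

Theorem~\ref{thm:euler} involves a vanishing perturbation, either of the initial law or of the first critics. We have not proved that the completely unperturbed explicit scheme has several limit points, or that its limits always have densities. It might select one solution, but Theorem~\ref{thm:euler}(a) shows that such a selection cannot be continuous in the initial law. Finally, our results concern the idealized dynamics, and do not model network or minibatch errors.

\section{Conclusion}\label{sec:concl}
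For smooth compactly supported densities, the ODE behind WGAN has solutions, and all of them converge to the data. In dimension one, their laws are unique. In every higher dimension, there can be a continuum of them, and exact critics with small steps do not remove the resulting instability. A general analysis of W1-FE must therefore work with a set of gradient flows, since there may be no single trajectory to approximate.

\section{Impact Statement}
This work is mathematical. It introduces no model or dataset, and we foresee no direct societal effects.

\appendix
\section{Theoretical Results}

\subsection{A Dissipation Inequality}
\begin{lemma}\label{lem:diss}
Let $Y$ be a relaxed solution, let $A\in\mathcal F$, and let $\mu_t^A$ be the law of $Y_t$ restricted to $A$. Suppose that for a.e.\ $t\le T$, the law of $Z_t$ restricted to $A$ is a fixed measure $\nu$. Then $J^A(t):=W_1(\mu_t^A,\nu)$ is Lipschitz, and for a.e.\ $t\le T$,
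\[
J^A(t)=\E[|Y_t-Z_t|;A],\qquad\frac{d}{dt}J^A(t)\le-\E[|\dot Y_t|^2;A].
\]
\end{lemma}
\begin{proof}
The paths are 1-Lipschitz, so $J^A$ is Lipschitz. For a.e.\ $t$ we have $\E[|Y_t-Z_t|;A]=\int\varphi_t\,d(\mu_t^A-\nu)$, so both sides equal $J^A(t)$. Normalize $\varphi_t(0)=0$. By Lusin's theorem, a.e.\ $t$ is the limit of such times $t+r$, $r\downarrow0$, along which $\varphi_{t+r}\to\varphi_t$ locally uniformly. The gradients then converge weakly-$*$. Fix such a $t$ at which $J^A$ and almost all paths are differentiable. With $V=\dot Y_t$ and $Z=Z_t$,
\[
J^A(t+r)=\E[\varphi_{t+r}(Y_t+rV)-\varphi_{t+r}(Z);A]+o(r).
\]
On $\{Y_t\ne Z\}$, the integrand is at most $|Y_t+rV-Z|$. The derivative of this bound at $r=0$ is $V\cdot\nabla\varphi_t(Z)$, and its difference quotients are bounded. On $A'=A\cap\{Y_t=Z\}$, we claim that
\[
r^{-1}\E[\varphi_{t+r}(Z+rV)-\varphi_{t+r}(Z);A']\to\E[V\cdot\nabla\varphi_t(Z);A'].
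\]
By the uniform Lipschitz bound, it suffices to treat simple $V$, and hence a constant $V$ on an event where $Z$ has a density $f$. The left side is then $\int V\cdot\nabla\varphi_{t+r}(y)\int_0^1f(y-\theta rV)\,d\theta\,dy$. The inner integral tends to $f$ in $L^1$, which proves the claim. Therefore $\frac{d}{dt}J^A\le\E[V\cdot\nabla\varphi_t(Z);A]=-\E[|V|^2;A]$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:basic}}\label{app:basic}
\begin{proof}
(a) Fix a time $t$ at which the ODE holds and $J(\mu_\cdot)$ is differentiable. If $\psi$ is a potential of $\mu_t$, then $r\mapsto J(\mu_r)-\int\psi\,d(\mu_r-\mud)$ has a minimum at $t$. Hence $\frac{d}{dt}J(\mu_t)=-\int\nabla\psi\cdot\nabla\varphi_t\,d\mu_t$. Comparing with the case $\psi=\varphi_t$ shows that $\nabla\psi-\nabla\varphi_t$ is orthogonal to $\nabla\varphi_t$ in $L^2(\mu_t)$.

(b) By \eqref{ray}, a particle outside $B$ moves toward a point of $B$. Its distance to $B$ therefore cannot increase, so $Y$ stays in $B$. Consequently,
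$J(\mu_t)\le\diam B\cdot\P(Y_t\ne Z_t)\le\diam B\cdot\E|\dot Y_t|^2$.
Apply Lemma~\ref{lem:diss} with $A=\Omega$.

(c) At earlier times $r$, we have $Y_r\ne Z_r$ and so $|\dot Y_r|=1$. Lemma~\ref{lem:diss} gives $\E[\psi(Y_0)-\psi(Y_t)]\ge J(\mu_0)-J(\mu_t)\ge t$. Thus $\psi(Y_0)-\psi(Y_t)=|Y_0-Y_t|=t$ a.s., which implies the formula.

(d) At a given time $t$, couple the two processes and $Z\sim\mud$ so that $Y_t,Y'_t,Z$ are comonotone. All pairs among them are optimal for both $W_1$ and $W_2$. By \eqref{ray}, $-\dot Y_t$ and $-\dot Y'_t$ are subgradients of $|\cdot-Z|$ at $Y_t$ and $Y'_t$. Hence, for a.e.\ $t$, $\frac{d}{dt}W_2^2(\mu_t,\mu_t')\le2\E[(Y_t-Y_t')(\dot Y_t-\dot Y_t')]\le0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:schemes}}\label{app:schemes}
\begin{proof}
(a) We describe the step through the Huber cost, following \citet{MN23}. Let $\rho$ be the current law, let $\mathcal J$ be the functional in \eqref{implicit}, and let $H(x)=\min_y\{|x-y|^2/(2\epsilon)+|y|\}$. Kantorovich duality gives a coupling $(X,Z)$ of $\rho$ and $\mud$, and a continuous $\psi$ on $B$, such that
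\[
g(x):=\min_{z\in B}\{H(x-z)+\psi(z)\}
\]
is attained at $z=Z$ when $x=X$. Put $\varphi(y)=\min_{z\in B}\{|y-z|+\psi(z)\}$. Both $g$ and $\varphi$ are 1-Lipschitz, and
\begin{equation}\label{hopflax}
g(x)=\min_y\{|x-y|^2/(2\epsilon)+\varphi(y)\}.
\end{equation}
Let $Y\in[X,Z]$ be at distance $\min(\epsilon,|X-Z|)$ from $X$, and let $\rho^+$ be its law. Then $g(X)=|X-Y|^2/(2\epsilon)+|Y-Z|+\psi(Z)$. So $Y$ attains the minimum in \eqref{hopflax}, and $\varphi(Y)=|Y-Z|+\psi(Z)\ge|Y-Z|+\varphi(Z)$. Thus $\varphi$ is a potential of $\rho^+$.

For any $\mu$, take a $W_2$-optimal coupling $(X,Y')$ of $\rho$ and $\mu$. Then
\[
\mathcal J(\mu)\ge\E\Big[\frac{|X-Y'|^2}{2\epsilon}+\varphi(Y')\Big]-\int\varphi\,d\mud\ge\int g\,d\rho-\int\varphi\,d\mud\ge\mathcal J(\rho^+).
\]
Equality forces $Y'$ to attain the minimum in \eqref{hopflax}, so that $Y'=X-\epsilon\nabla g(X)$ a.s. Hence $\rho^+$ is the unique minimizer, and it is supported in $B$. Limits of minimizers are minimizers, so uniqueness also gives continuity in $\rho$.

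To bound the entropy, we use the flow interchange argument of \citet{MMS09}. Let $C_0$ be the total variation of the density $\mud$. For 1-Lipschitz $\zeta$,
\[
\int\zeta\,d(P_r\mud-\mud)=-\int_0^r\!\!\int\nabla\zeta\cdot\nabla P_s\mud\,dx\,ds\le C_0r.
\]
Since $P_r$ contracts $W_1$, it follows that $J(P_r\rho^+)\le J(\rho^+)+C_0r$. Combine this with $\mathcal J(\rho^+)\le\mathcal J(P_r\rho^+)$ and \eqref{EVI}, divide by $r$, and let $r\to0$. Lower semicontinuity gives
\begin{equation}\label{entropy}
\Ent(\rho^+)\le\Ent(\rho)+C_0\epsilon.
\end{equation}
In particular, $\varphi$ is a.s.\ differentiable at $Y$, and \eqref{hopflax} gives $Y=X-\epsilon\nabla\varphi(Y)$.

(b) In both schemes, particles move by at most $\epsilon$ in each step. As in \citet[Theorem 4.1]{MH24}, the Arzel\`a--Ascoli argument gives a subsequence converging locally uniformly in time to a $W_1$-Lipschitz curve $\mu_t$. For $\zeta\in C_c^\infty$, one step satisfies
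\begin{equation}\label{step}
\int\zeta\,d(\rho_{n+1}-\rho_n)=-\epsilon\int\nabla\zeta(x)\cdot\nabla\varphi(z)\,d\gamma(x,z)+O(\epsilon^2).
\end{equation}
Here $\varphi$ and $\gamma$ are a potential and an optimal plan for $\rho_n$ in the explicit case, and for $\rho_{n+1}$ in the implicit case. By \eqref{ray}, any potential and optimal plan of the same measure satisfy
\begin{equation}\label{linear}
\int\nabla\zeta(x)\cdot\nabla\varphi(z)\,d\gamma=\int\nabla\zeta\cdot\nabla\varphi\,d\mud+\int\big(\nabla\zeta(x)-\nabla\zeta(z)\big)\cdot\frac{x-z}{|x-z|}\,d\gamma.
\end{equation}
The last integrand, set to zero on the diagonal, is continuous. The right side is thus linear and weakly continuous in $(\nabla\varphi,\gamma)$.

Regard the potentials, normalized at the origin, and the plans as step functions $\varphi_t^j,\gamma_t^j$ of time. Along a further subsequence, $\varphi^j$ and $\nabla\varphi^j$ converge weakly-$*$ on bounded sets to $\varphi$ and $\nabla\varphi$, with $\varphi_t$ 1-Lipschitz. Also, $\gamma_t^j\,dt$ converges weakly to $\gamma_t\,dt$. The marginals and costs pass to the limit, so $\gamma_t$ is optimal for $\mu_t$ for a.e.\ $t$. Moreover, $\int\varphi_t^j\,d(\mu_t-\mud)\to J(\mu_t)$. These integrals converge weakly in time to $\int\varphi_t\,d(\mu_t-\mud)$, as one sees by mollifying $\mu_t$ and using the uniform Lipschitz bound. Hence $\varphi_t$ is a potential of $\mu_t$ for a.e.\ $t$.

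Sum \eqref{step}, and use \eqref{linear} before and after passing to the limit. We find that $\mu_t$ solves the continuity equation with $v_t(x)=-\int\nabla\varphi_t(z)\,\gamma_t(dz\mid x)$. The superposition principle gives a relaxed solution. For the implicit scheme, \eqref{entropy} gives $\Ent(\mu_t)<\infty$ for every $t$, so this is a solution.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cascade}}\label{app:cascade}
Fix a relaxed solution starting from some $\mu_0^{K,\lambda}$. We call elements of $\Omega$ particles, and use $R_k,T_k,G_k,G_{k,i}$ also for the events that $Y_0$ lies in these pieces. Put $X_t=s(Y_t)$ and $S_t=s(Z_t)$; the index $t$ is often omitted. Let $\Omega_k$ be the set of particles of levels at least $k$, and let $\nu_k$ be the sum of the terms of $\mud$ of those levels. They have equal mass.

Call $\Omega_k$ \emph{isolated} if, for a.e.\ $t\le\tau_k$, we have $\Omega_k=\{S_t\le\ell_k\}$ a.s. In that case, $Z_t$ has law $\nu_k$ on $\Omega_k$. Clearly $\Omega_{k_0}$ is isolated. We will show by induction that every $\Omega_k$ is isolated. This prevents errors at heavy levels from affecting light ones.

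When $k$ is fixed, we drop it from the scales in \eqref{scales} and from $\kappa,\Delta,w$. We split $\Omega_k$ into layer particles $\sL$ and free particles $\sF$. Constants in $C$, $O(\cdot)$, and $\asymp$ depend only on $d$. We take $k_0$ so large that each positive power of $h$ that occurs is as small as needed relative to these constants. For $n\le15$, the length and time scales of level $k+n$ are comparable to those of level $k$, whereas $m_{k+n}\asymp h^nm$. We have
\begin{equation}\label{ratios}
\P(\sL)=O(I\ell),\quad\P(\sF)=O(Ia),\quad I\tau=2m,\quad b=h^3\ell,\quad a\le\ell^2,\quad\frac\tau a=\frac{\ell a}\tau=h^{12}.
\end{equation}
Up to time $\tau$, particles of $\sF$ are within $O(a)$ of the origin. Particles of $\sL$, and the support of $\nu_k$, are within $O(a)$ of the segment $L([0,\ell])$.

\subsubsection*{The current in the layers}
Let $M_t(s)=\P(\sF\cap\{S_t>s\})$ be the free mass headed to the right of $L(s)$.

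\begin{lemma}\label{lem:current}
If $\Omega_k$ is isolated, then for a.e.\ $t\le\tau$,
\begin{align}
M_t(s)&=I(\tau_{k+1}+t)+O(h^3m)\quad\text{for }\ell_{k+1}+1.02b\le s\le\ell-0.02b,\label{W1}\\
M_t(\ell_{k+1}+b/2)&=r_k+O(h^3m),\label{W2}\\
M_t(\ell_{k+1}-0.02b)&=r_k+I_{k+1}(\tau_{k+2}+t)+O(h^3m),\label{W3}
\end{align}
and
\begin{equation}\label{W4}
\P\big(\sF\cap\{\ell_{k+1}+2b\le S_t\le\ell-b\}\big)=O(h^6m).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: a duality gap.} With the notation of Lemma~\ref{lem:diss}, set
\[
\Gamma(t)=J^{\Omega_k}(t)-\E[\Phi(X_t);\sL]-\P(\sF)+\int\Phi(s(y))\,d\nu_k(y).
\]
On $\sL$, we have $|Y-Z|-\Phi(X)+\Phi(S)\ge\frac15|Y-Z|$. On $\sF$, \eqref{norm} gives $|Y-Z|-1+\Phi(S)=U(S)+O(\ell^2)$. Since $\ell^2Ia=2h^{12}m\ell$,
\begin{equation}\label{gaplow}
\Gamma(t)\ge\tfrac15\E[|Y-Z|;\sL]+\E[U(S);\sF]-Ch^{12}m\ell.
\end{equation}
At time zero, use a coupling that fixes the layers and sends $\sF$ to the basins, where $U=O(a)$. This gives $\Gamma(0)\le Ch^{12}m\ell$. By Lemma~\ref{lem:diss},
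\begin{equation}\label{gapder}
\Gamma'\le-\E[\dot X^2+\Phi'(X)\dot X;\sL]=-\E[(\dot X+\Phi'(X))^2;\sL]+Q,
\end{equation}
where, with $\partial_s=\e\cdot\nabla$,
\[
Q=\E\big[\Phi'(X)\big(\Phi'(X)-\partial_s\varphi_t(Z)\big);\sL\big].
\]
The trivial bound $Q=O(I\ell)$ already gives $\E[|Y-Z|;\sL]=O(I\ell\tau)$.

\emph{Step 2: the potential at the basins.} Let
\begin{equation}\label{pressure}
p(x)=\varphi_t(x)-\varphi_t(0)+|x|.
\end{equation}
This function is 2-Lipschitz and satisfies $0\le p(x)\le2|x|$. Moreover, $p(Y)-p(Z)=|Y-Z|+|Y|-|Z|\ge0$. Therefore
\[
\int p\,d\nu_k\le\E[p(Y_t);\Omega_k]\le\sum_{j\ge k}\int p\,d\sigma_j+O(I\ell\tau+Ia^2).
\]
The layer terms cancel, so $\int p\,d\beta_j^-=O(I\ell\tau)$ for every $j\ge k$. The basin $\beta_j^-$ has mass at least $I_ja_j$ and lies within $2a_j$ of $L(s_j^-)$. Using $\tau/a=h^{12}$, we obtain
\begin{equation}\label{pin}
I_j\,p(L(s_j^-))\le Ch^{12}I\ell,\qquad k\le j\le k+12.
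\end{equation}

\emph{Step 3: the bound on $Q$.} The layers of levels $j>k+12$ have total mass $O(h^{13}I\ell)$. On the other layers, $X\ge\ell_{k+13}$. Since $\Phi'$ is bounded, and is $O(1/\ell)$-Lipschitz on $[\ell_{k+14},\infty)$, those particles satisfy $|\Phi'(X)-\Phi'(S)|\le C|Y-Z|/\ell$. Replacing $X$ by $S$ in $Q$ therefore costs $O(I\tau+h^{13}I\ell)$. The law of $Z$ on $\sL$ differs from $\sum_{j\ge k}\sigma_j$ by $O(Ia)$ in total variation. Hence
\[
Q=\sum_{j=k}^{k+12}\int\Phi'\,(\Phi'-\partial_s\varphi_t)\,d\sigma_j+O(h^{12}I\ell).
\]
The first factor $\Phi'$ cancels the denominator in $\sigma_j$. Integrating along lines parallel to $\e$, and using \eqref{norm} and $U(s_j^\pm)=0$, we see that the $j$th term equals
\[
I_j\big[\Phi-\varphi_t\circ L\big]_{s_j^-}^{s_j^+}+O(Ia)=I_j\big(p(L(s_j^-))-p(L(s_j^+))\big)+O(I\ell^2).
\]
By \eqref{pin} and $p\ge0$, we get $Q\le Ch^{12}I\ell$. Now \eqref{gaplow} and \eqref{gapder} give
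\begin{equation}\label{key}
\E[|Y_t-Z_t|;\sL]+\E[U(S_t);\sF]+\int_0^t\E[(\dot X_r+\Phi'(X_r))^2;\sL]\,dr\le Ch^{12}m\ell.
\end{equation}
On the interval in \eqref{W4}, we have $U\ge h^6\ell/C$. This proves \eqref{W4}.

\emph{Step 4: mass balance.} Let $s$ be one of the points in \eqref{W1}--\eqref{W3}. Take a smooth nondecreasing $\zeta$ that rises from $0$ to $1$ on $[s-0.01b,s]$ or on $[s,s+0.01b]$, with $|\zeta'|\le C/b$ and $|\zeta''|\le C/b^2$. It is constant on each basin. Let $\mathcal B$ be the mass of the basins of $\nu_k$ to the right of $s$. Since $Z_t$ has law $\nu_k$ on $\Omega_k$,
\[
\E[\zeta(S_t);\sF]=\mathcal B-\E[\zeta(S_t)-\zeta(X_t);\sL]-\int_0^t\E[\zeta'(X_r)\dot X_r;\sL]\,dr.
\]
By \eqref{key}, the middle term is $O(h^9m)$. In the last term, replacing $\dot X_r$ by $-\Phi'(X_r)$ costs $O(h^6m\ell/b)=O(h^3m)$, by \eqref{key} and the Cauchy--Schwarz inequality. Replacing $X_r$ by $X_0$ then costs $O(m\ell\tau/b^2)=O(h^3m)$. Thus
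\[
\E[\zeta(S_t);\sF]=\mathcal B+t\sum_{j\ge k}\int\zeta'\Phi'\,d\sigma_j+O(h^3m).
\]
In the three cases, the sum equals $I_k$, $0$, and $I_{k+1}$, respectively. The two choices of $\zeta$ bound $M_t(s)$ from above and below, which proves \eqref{W1}--\eqref{W3}.
\end{proof}

\subsubsection*{The order of the free particles}
For a free particle, put
\[
\xi_t=\tfrac54\,Y_t\cdot\e_1,\qquad u_t=\dot\xi_t,\qquad z=Y_0\cdot\e_2,\qquad f_\vartheta=\xi_t-\vartheta z.
\]

\begin{lemma}\label{lem:order}
Suppose that $\Omega_k$ is isolated. For a.e.\ $t\le\tau$, a.s.\ on $\sF$,
\begin{equation}\label{velocity}
u_t=S_t+O(\ell^2),\qquad\dot Y_t\cdot\e_2=1+O(\ell^2).
\end{equation}
Moreover, there is a null subset of $[0,\tau]\times\sF$ such that, whenever $(t,\omega)$ and $(t,\omega')$ lie outside it,
\begin{equation}\label{M}
u(\omega)-u(\omega')\ge\frac b2\quad\Longrightarrow\quad f_\vartheta(\omega)\ge f_\vartheta(\omega')-b\tau,\quad\text{where }\vartheta=\frac{u(\omega)+u(\omega')}2.
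\end{equation}
\end{lemma}

\begin{proof}
Let $E_t(x)$ be the set of unit vectors $V$ with $\varphi_t(x+V/2)=\varphi_t(x)-1/2$. For $V\in E_t(x)$ and $V'\in E_t(x')$, the Lipschitz bound gives $1\le|x-x'+V/2|+|x-x'-V'/2|$. Since $\sqrt{1/4+y}\le1/2+y$,
\begin{equation}\label{mono}
(V-V')\cdot(x-x')\ge-2|x-x'|^2.
\end{equation}
This extends to the convex hulls of the two sets. On $\sF$, we have $|Y_t-Z_t|>1/2$, so $\dot Y_t$ lies in the convex hull of $E_t(Y_t)$. Outside a null set, any two free paths therefore satisfy $|Y_0-Y_0'|\le e^{2t}|Y_t-Y_t'|$. Thus $Y_0$ is a Lipschitz function of $Y_t$ on $\sF$, and so $Y_t$ has a density there. By \eqref{ray},
\[
V:=\dot Y_t=\frac{Z_t-Y_t}{|Z_t-Y_t|}\in E_t(Y_t).
\]
This gives \eqref{velocity}, as well as $-b\le u\le\ell+b$ and $V_i=O(a)$ for $i\ge3$.

Discard the pairs $(t,\omega)$ at which these bounds on $V$, or the inclusion $V\in E_t(Y_t)$, fail. For two remaining particles, $|V|=|V'|=1$ gives
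\[
V_2-V_2'=-(V_1-V_1')\,\frac{V_1+V_1'}{V_2+V_2'}+O(a^2).
\]
Also, $|Y_t-Y_t'|=O(a)$ and $(Y_t-Y_t')\cdot\e_2=z-z'+O(\ell^2\tau)$. Insert these in \eqref{mono} and divide by $V_1-V_1'\ge2b/5$. We obtain $f_\vartheta(\omega)-f_\vartheta(\omega')\ge-C(a^2/b+\ell^3a)$. This error is $O(h^{109})$, whereas $b\tau=h^{107}$.
\end{proof}

Below, we discard this null set, and we use Fubini's theorem to pass between ``for a.e.\ time, almost surely'' and ``almost surely, for a.e.\ time'' in statements about the paths.

\subsubsection*{Isolation of the levels}
\begin{lemma}\label{lem:isolated}
Every $\Omega_k$ is isolated.
\end{lemma}

\begin{proof}
Assume that $\Omega_k$ is isolated, and fix a time $t\le\tau_{k+1}$ outside the exceptional null sets. We must show that $\Omega_{k+1}=\{S\le\ell_{k+1}\}$ a.s. Both events lie in $\Omega_k$ and have the same probability.

\emph{Layer particles.} Let $y=L(\ell_{k+1})$ and $y'=L(\ell_{k+1}+b)$ be the ends of the gap between layers $k+1$ and $k$. The measure $\mud$ has no mass with $s$-coordinate in this gap. Since $r_k\ge Ia$ and $I_{k+1}\tau_{k+2}\asymp hm$, estimates \eqref{W1}--\eqref{W3} show that a positive mass of free particles has $Z$ within $0.02b+O(a)$ of $y$, and likewise for $y'$. For these particles, the function \eqref{pressure} satisfies $p(Z)\le p(Y)=O(a)$. Hence $0\le p(y),p(y')\le0.05b$. By \eqref{norm},
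\[
|\varphi_t(y)-\varphi_t(y')|\le0.7b.
\]
If a layer particle were matched across the gap, the segment $[Y,Z]$ would pass within $O(a)$ of both $y$ and $y'$. As $\varphi_t$ has unit slope on this segment, we would get $|\varphi_t(y)-\varphi_t(y')|\ge b-O(a)$, a contradiction.

\emph{Free particles.} Suppose that the two events differ. Then both set differences have positive probability and consist of free particles. By \eqref{velocity}, there are a free particle $\omega\in\Omega_{k+1}$ with $u(\omega)\ge\ell_{k+1}+0.9b$, and a free particle $\omega'$ of level $k$ with $u(\omega')\le\ell_{k+1}+0.1b$. Up to time $\tau_{k+1}$, $\xi$ changes by at most $2\ell\tau_{k+1}$. The initial positions and \eqref{box} therefore give
\[
\begin{array}{lll}
f_\vartheta\le\ell\tau/100&\text{on }\sF\cap\Omega_{k+1},&\text{if }\vartheta\ge\ell_{k+1}/3,\\[2pt]
f_\vartheta\ge\ell\tau/4&\text{on }R_k\cup T_k\cup G_k,&\text{if }\vartheta\le\ell/10,\\[2pt]
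f_\vartheta\ge8\ell\tau&\text{on }T_k,&\text{if }\vartheta\le1.1\ell.
\end{array}
\]
If $u(\omega)\le\ell/10$, the first two lines contradict \eqref{M} for $\omega$ and $\omega'$. If $u(\omega)>\ell/10$, the first and third lines, together with \eqref{M}, force almost all of $T_k$ to have $u>u(\omega)-b/2$. Then $M_t(\ell/20)\ge3I\tau_{k+1}$. This contradicts \eqref{W1}, because $t\le\tau_{k+1}$ and $I\tau_{k+1}\asymp m$.
\end{proof}

\subsubsection*{The amplifier}
Define the \emph{priority} of a free particle in the $k$th queue by
\[
q_k(t)=\xi_t-\vartheta_kz-\ell_{k+1}t.
\]
Say that $G_k$ is \emph{ahead} if at least $99\%$ of its mass satisfies $q_{k-1}(\tau_k)\ge c_{k-1}+\kappa_k\Delta_k/4$. Say that it is \emph{behind} if at least $99\%$ satisfies $q_{k-1}(\tau_k)\le c_{k-1}-\kappa_k\Delta_k/4$. The \emph{delay} $D$ of a particle in $G_{k,i}$ is defined by
\begin{equation}\label{delay}
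\xi_{\tau_k}=\xi_0+\ell_k\tau_k-\kappa_k(t_{k,i}+D).
\end{equation}

\begin{lemma}\label{lem:delay}
Outside a subset of $G_k$ of mass $O(h^3m)$, we have $-0.1\le D/\Delta\le1.1$. If $k<K$, then on the same set $D/\Delta\ge0.9$ when $G_{k+1}$ is ahead, and $D/\Delta\le0.1$ when $G_{k+1}$ is behind.
\end{lemma}

\begin{proof}
Divide $\sF$ into three classes: the \emph{near} particles $T_k\cup G_k\cup G_{k+1}$, the reserves $R_k,\dots,R_{k+14}$, and the remainder $N$. The remainder consists of $T_{k+1}$, the timers and gates of levels $j\ge k+2$, and the reserves of levels $j\ge k+15$. Hence
\[
\P(N)=6\cdot2^{-80}hm+O(h^2m)\le hm/200.
\]
At a given time, call a particle of $\sF$ \emph{waiting} if $|u-\ell_{k+1}|\le3b$, \emph{switched} if $u\ge\ell-3b$, and \emph{stray} if $u$ lies between these two ranges. By \eqref{W1}, \eqref{W4}, and \eqref{velocity}, for a.e.\ $t\le\tau$,
\begin{equation}\label{count}
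\P(\text{switched})=I(\tau_{k+1}+t)+O(h^3m),\qquad\P(\text{stray})=O(h^6m).
\end{equation}
Call a particle of $\sF$ \emph{good} if it is stray for a total time of at most $h^3\tau$. By Markov's inequality, the others have mass $O(h^3m)$.

\emph{Step 1: reserves go last.} Suppose that a particle $\omega\in R_j$, with $k\le j\le k+14$, has $u(\omega)\ge0.9\ell_j$. When it is compared with another particle in \eqref{M}, we have $\vartheta\ge\ell_j/3$, so $f_\vartheta(\omega)\le-\ell_ja_j/12+O(\ell\tau)$. Near particles have $|f_\vartheta|=O(\ell\tau)$. Since $a/\tau=h^{-12}$, we conclude that
\begin{equation}\label{reserve}
\text{almost every near particle has }u>u(\omega)-b/2.
\end{equation}

For $t\ge\tau_{k+1}$, \eqref{W3} shows that the free particles of $\Omega_{k+1}$ with $u\ge\ell_{k+1}-b$ have mass at least $2hm-O(h^3m)$. This exceeds $\P(G_{k+1}\cup N)$, so some of them belong to $R_{k+1},\dots,R_{k+14}$. By \eqref{reserve}, almost every near particle is then waiting, stray, or switched. For $t\le\tau_{k+1}$, the same holds on $T_k\cup G_k$, since $\Omega_{k+1}$ is isolated.

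\emph{Step 2: the order persists.} Let $\omega,\omega'$ be good near particles. Put $t_0=\tau_{k+1}$ if one of them lies in $G_{k+1}$, and $t_0=0$ otherwise. Say that $\omega$ \emph{precedes} $\omega'$ if $q_k(\omega)-q_k(\omega')\ge w/2$ at time $t_0$.

Whenever $\omega$ is waiting and $\omega'$ is switched, \eqref{M} applies with the roles exchanged and $\vartheta=\vartheta_k+O(b)$. It gives $q_k(\omega)-q_k(\omega')\le Cb\tau$. Since $w=h^{-1/2}b\tau$, this situation is impossible while the difference in priorities is at least $w/4$. During such times, Step 1 shows that the derivative $u(\omega)-u(\omega')$ of the difference is at least $-6b$, unless one of the particles is stray. In that case it is at least $-2\ell$. The total decrease is therefore at most $6b\tau+4\ell h^3\tau=10b\tau<w/4$.

Thus, if $\omega$ precedes $\omega'$, the difference stays above $w/4$ throughout $[t_0,\tau]$. On this interval, $\omega$ cannot be waiting while $\omega'$ is switched.

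\emph{Step 3: counting.} Fix a good $\omega\in G_{k,i}$. By \eqref{centers}, it is preceded by the good particles of $T_k$ and of $G_{k,1},\dots,G_{k,i-1}$, and it precedes those of $G_{k,i'}$ for $i'>i$. This remains true if $G_k$ is shifted. Note that
\[
I(\tau_{k+1}+t_{k,i})=\P(T_k)+\frac{i\,hm}{100},\qquad I\Delta=hm=\P(G_{k+1}).
\]
The following statements hold for a.e.\ $t$. If $\omega$ is switched at time $t$, then almost all particles of $T_k\cup G_k$ preceding it are switched or stray. By \eqref{count},
\begin{equation}\label{early}
t\ge t_{k,i}-0.02\Delta.
\end{equation}
If $\omega$ is waiting at time $t$, then by Step 2 and \eqref{reserve}, almost every good switched particle lies in $T_k\cup G_{k,1}\cup\dots\cup G_{k,i}\cup G_{k+1}\cup N$. Therefore
\begin{equation}\label{late}
t\le t_{k,i}+1.01\Delta.
\end{equation}

Now let $k<K$, so that $G_k$ is not shifted. By \eqref{early}, $\omega$ is not switched before time $\tau_{k+1}$. Since $iw=O(h^{3/2}\ell\tau)$, its priority at that time is $c_k+O(h^{3/2}\ell\tau)$. On the other hand, $\kappa_{k+1}\Delta_{k+1}\asymp h\ell\tau$. If $G_{k+1}$ is ahead, an additional mass of at least $0.99hm-O(h^3m)$ therefore precedes $\omega$, and \eqref{early} improves to $t\ge t_{k,i}+0.97\Delta$. If $G_{k+1}$ is behind, then $\omega$ precedes that much of it, and \eqref{late} improves to $t\le t_{k,i}+0.02\Delta$.

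Finally, let $t_*$ be the total time in $[0,\tau]$ during which $\omega$ is waiting. Integrating $u$ gives $\xi_\tau=\xi_0+\ell\tau-\kappa t_*+O(b\tau)$. Apart from a stray time of at most $h^3\tau$, the particle is waiting before the lower bound just found and switched after the upper bound. Both bounds lie in $(0,\tau)$. Hence $t_{k,i}+D$ lies between them up to an error $O(h^3\tau)=O(h^2\Delta)$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cascade}]
Insert \eqref{centers} and \eqref{delay} into the definition of $q_{k-1}$. The terms containing $t_{k,i}$ cancel. Using $c_{k-1}=c_k-(\vartheta_{k-1}-\vartheta_k)\tau_k-\kappa_k\Delta_k/2$, we obtain on $G_k$
\[
\frac{q_{k-1}(\tau_k)-c_{k-1}}{\kappa_k\Delta_k}=\frac12-\frac D{\Delta_k}+\lambda\mathbf 1_{\{k=K\}}+O(h_k^{1/2}).
\]
By Lemma~\ref{lem:delay}, $G_K$ is ahead if $\lambda=1$ and behind if $\lambda=-1$. For $k<K$, the gate $G_k$ is behind if $G_{k+1}$ is ahead, and ahead if $G_{k+1}$ is behind. Thus $G_k$ is ahead when $(-1)^{K-k}\lambda=1$, and behind otherwise.

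Choose a Lipschitz function $\Theta_k$ with $|\Theta_k|\le1$ that vanishes for $|x|\ge4\tau_k$ and, for $|x|\le3\tau_k$, equals the truncation to $[-1,1]$ of
\[
\frac8{\kappa_k\Delta_k}\Big(\tfrac54x_1-\vartheta_{k-1}(x_2-\tau_k)-\ell_k\tau_k-c_{k-1}\Big).
\]
On $G_k$, we have $|Y_{\tau_k}|\le3\tau_k$ and, by \eqref{velocity}, $Y_{\tau_k}\cdot\e_2-\tau_k=z+O(\ell_k^2\tau_k)$. Hence $\Theta_k(Y_{\tau_k})=(-1)^{K-k}\lambda$ on at least $99\%$ of $G_k$. Any other particle with $\Theta_k(Y_{\tau_k})\ne0$ started within $5\tau_k$ of the origin. It therefore belongs to $T_k\cup G_{k+1}\cup N$, which has mass at most $0.01m_k$. It follows that $(-1)^{K-k}\lambda\,\E\,\Theta_k(Y_{\tau_k})\ge0.97m_k$.
\end{proof}

\end{document}
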